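\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tsep}{\Theta_{\rm sep}}
\newcommand{\Tcom}{\Theta_{\rm com}}
\newcommand{\post}[1]{\langle #1\rangle}

\title{The Exchange Rate Between Multi-task Regression\\ and the Normal Means Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations sparse multi-task regression with Gaussian design needs in order to reproduce the Normal means model in total variation. Suppose that each of $k$ tasks has $n$ observations and $s$ relevant variables out of $p$, where $p$ is at least a fixed power of $n$ and $s\log p+\log k=o(n)$. When $k\ll(n/(s\log p))^2$, a regression observation is worth one Normal means observation. When $k\gg(n/(s\log p))^2$, it is worth exactly one half. Below one half, an explicit transformation has exponentially small error. Above one half, the error of every transformation tends to one. The factor of two disappears if the tasks share a support of size $o(\sqrt n/\log(pk))$. It is also absent for union support recovery.
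\end{abstract}

\section{Introduction}

We ask when a large collection of sparse regressions can be replaced by a Normal means model. The regressions are
\begin{equation}\label{eq:reg}
 y_j=X_j\beta_j+\sigma\xi_j,\qquad j\in[k]=\{1,\ldots,k\},
\end{equation}
with designs $X_j\in\RR^{n\times p}$ and sparse coefficient vectors $\beta_j$. Both the dimension $p$ and the number of tasks $k$ may be far larger than $n$.

Particular penalized estimators for \eqref{eq:reg} were analyzed by \citet{OWJ}, \citet{LPVT} and \citet{NW}. \citet{KLW} proposed to remove the design and to work in a Normal means model, where every coefficient is observed directly in independent noise. This let them compare the Lasso with two group Lasso penalties as the amount of sharing between tasks varies. To support the expectation that conclusions about Normal means carry over to other models, they point to the equivalence theorems of \citet{BL} and \citet{Nus}. Those theorems, and the random design versions of \citet{Rei} and \citet{Mei}, concern a single smooth function. They do not cover \eqref{eq:reg}.

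For one task, there is good evidence that the two models agree. \citet{ITV} show that they have the same detection boundary for very sparse signals, and \citet{GGWM} show that they have the same asymptotic minimax risk. Debiased estimators have approximately Gaussian coordinates \citep{ZZ,JM}. The work closest to ours is \citet{NT}, where a pilot estimator and sample splitting reduce variable selection to conditionally Gaussian problems, one coordinate at a time. We use the same first step. Each of these results treats a particular loss or a particular kind of approximation, and none reproduces the joint law of the Normal means data. Transformations that do reproduce a whole model are constructed by \citet{LBP,LBP2}, with location families as the source.

Many tasks make the question harder. A transformation must now produce $pk$ independent Gaussian variables, and errors that are negligible for one task accumulate. We show that this has a price which no transformation can avoid, and that the price is exactly a factor of two in sample size.

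\subsection{The two models}

In \eqref{eq:reg}, let all entries of the $X_j$ and $\xi_j$ be independent $\Ncal(0,1)$ variables, and let $\sigma>0$ be known. We write $\Rcal_n$ for the experiment of observing $(X_j,y_j)_{j\in[k]}$. Let $B\in\RR^{p\times k}$ have columns $\beta_j$. For real $N>0$, the Normal means experiment $\Gcal_N$ consists of observing
\begin{equation}\label{eq:nm}
 Y_{ij}=B_{ij}+\frac{\sigma}{\sqrt N}\,G_{ij},\qquad i\in[p],\ j\in[k],
\end{equation}
with independent standard Normal $G_{ij}$. We consider separate and common supports:
\begin{align*}
 \Tsep&=\{B:\text{every column has at most $s$ non-zero entries}\},\\
 \Tcom&=\{B:\text{at most $s$ rows are non-zero}\}\subset\Tsep .
\end{align*}
Throughout, $p\ge2$ and $d=s\log p$.

Let $P_B$ and $Q_B$ be the laws of the data in \eqref{eq:reg} and \eqref{eq:nm}. The deficiency of \citet{LC} is
\[
 \delta(\Rcal_n,\Gcal_N;\Theta)=\inf_K\sup_{B\in\Theta}\TV(KP_B,Q_B).
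\]
The infimum is over Markov kernels, that is, randomized transformations of the data that do not depend on $B$. A kernel may process all tasks jointly. If it has error $\delta$, then every procedure for \eqref{eq:nm} can be run on its output, and the risk changes by at most $\delta$ for every loss with values in $[0,1]$.

For a sequence of problems in which $(p,s,k)$ depend on $n\to\infty$, we define the \emph{exchange rate}
\[
 \kappa(\Theta)=\sup\{\kappa>0:\ \delta(\Rcal_n,\Gcal_{\kappa n};\Theta)\to0\}.
\]
The usual calibration of the noise level as $\sigma/\sqrt n$ corresponds to $\kappa=1$.

\subsection{Overview of the main results}

Assume that $s\ge4$, $p\ge n^7$ and $d+\log k=o(n)$. The first two conditions are needed only for the lower bounds.
\begin{enumerate}
\item The exchange rate has a phase transition in the number of tasks:
\[
 \kappa(\Tsep)=\begin{cases}1&\text{if } kd^2/n^2\to0,\\[2pt] 1/2&\text{if } kd^2/n^2\to\infty.\end{cases}
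\]
In the second case the deficiency is exponentially small at rates below $1/2$ and tends to one at rates above $1/2$.
\item The rate $1/2$ is attained by a debiasing step whose output is Gaussian up to total variation error $Ce^{-cn}$. This bound does not depend on the dimension, and the step itself does not use sparsity.
\item Sharing removes the loss. If $s\log(pk)=o(\sqrt n)$, then $\kappa(\Tcom)=1$ on both sides of the transition.
\item Single rows of \eqref{eq:nm} can be reproduced at rate one even without sharing, provided $(s+\log(pk))\log(pk)=o(n)$. Hence the Normal means analysis of union support recovery is valid for regression, including its constants.
\end{enumerate}

\subsection{Organization of the paper}

The impossibility results are stated in \S\ref{sec:lower} and the constructions in \S\ref{sec:upper}. We apply them to union support recovery in \S\ref{sec:support} and describe what remains open in \S\ref{sec:disc}. The proofs are in \S\ref{sec:proofs}, and the appendix records the standard tools that they use.

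We write $|\cdot|$ for the Euclidean norm and $\phi$ for the standard Normal density. The total variation distance between random variables means the distance between their laws. Unless stated otherwise, the positive constants $c,C$ depend only on the fixed accuracy parameter of the statement in which they appear.

\section{Lower bounds on the deficiency}\label{sec:lower}

Our first result shows that, with enough tasks, half of the sample must be given up.

\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$. Suppose that $s\ge4$, $p\ge n^7$, $d=o(n)$ and $kd^2/n^2\to\infty$. If $N\ge(\frac12+\epsilon)n$, then
\[
 \delta(\Rcal_n,\Gcal_N;\Tsep)\to1 .
\]
\end{theorem}

See \S\ref{sec:pf-lower} for the proof. The constant $1/2$ has the following informal explanation. In one task, the $i$-th column of the design has conditional mean $\beta_iy/v$ given $y$, where $v=\sigma^2+|\beta|^2$. If the support cannot be located, a kernel whose output has mean $\beta$ must in effect multiply by an estimate of $v$. By the Cram\'er--Rao bound, this estimate has relative variance at least $2/n$. It is common to all coordinates, so it contributes $2\beta_i\beta_{i'}/n$ to the covariance of two outputs. The only thing that can cancel this term is the conditional correlation between the columns, which is about $-\beta_i\beta_{i'}/v$. For positive coefficients and outputs of variance $\sigma^2/N$, it removes at most about $\beta_i\beta_{i'}/N$. Independent outputs therefore require $2/n\le1/N$. The proof makes this precise for arbitrary kernels.

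The theorem does not say that regression is uniformly less informative. In the reverse direction, no constant factor suffices.

\begin{proposition}\label{prop:reverse}
Suppose that $p\ge n^7$, $d=o(n)$, $kd^2/n\to\infty$ and $N=O(n)$. Then $\liminf\delta(\Gcal_N,\Rcal_n;\Tsep)\ge1/2$.
\end{proposition}

The reason is that the variance of the responses reveals the size of the signal. \citet{ITV} use this fact for detection in a single task.

\section{Upper bounds on the deficiency}\label{sec:upper}

All of our kernels start from one bilinear statistic. We describe it for a single regression and then apply it to the two parameter sets.

\subsection{Upper bound for one regression}

Let $y=X\beta+\sigma\xi$, where $\sigma^2+|\beta|^2\le V$ for a known $V$. For a real $n\times n$ matrix $A$ and $\tau>0$, define
\begin{equation}\label{eq:Z}
 Z=X^\top Ay+(\tau-|Ay|^2)_+^{1/2}\,g,
\end{equation}
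where $g\sim\Ncal(0,I_p)$ is independent of the data. We will see that, up to exponentially small truncation errors, the characteristic function of $Z$ at $w$ is
\begin{equation}\label{eq:cf}
 e^{-\tau|w|^2/2}\det\big(I-\mathrm{i}\,(w^\top\beta)A\big)^{-1},
\end{equation}
as long as $\tau$ exceeds $V\|A\|_F^2$ by a fixed factor.

The usual choice $A=I/n$ thus gives $\Gamma_n\beta+\sqrt\tau g$. Here and below, $\Gamma_\nu$ is a Gamma variable with shape $\nu$ and mean one. To remove this random factor, we need $\tr A=1$ and $\tr A^r\approx0$ for $r\ge2$. The condition $\tr A^2=0$ says that the symmetric and skew-symmetric parts of $A$ have the same Frobenius norm. Together with $\tr A=1$, it forces $\|A\|_F^2\ge2/n$. The next theorem rests on the fact that the higher traces can be cancelled at almost no further cost.

\begin{theorem}\label{thm:one}
Fix $\epsilon\in(0,1)$. For every even $n$ there is an explicit matrix $A$, depending only on $n$ and $\epsilon$, with the following property. Let $\tau=(2+\epsilon)V/n$. For every $p$, every $\beta\in\RR^p$ and every $\sigma\ge0$ with $\sigma^2+|\beta|^2\le V$, the vector \eqref{eq:Z} satisfies
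\[
 \TV\big(Z,\Ncal(\beta,\tau I_p)\big)\le Ce^{-cn}.
\]
\end{theorem}

The matrix is constructed in \S\ref{sec:pf-one}. It is block diagonal with $2\times2$ blocks, so computing $Z$ takes $O(np)$ operations. By whitening, the theorem also covers Gaussian rows with any known non-singular covariance $\Sigma$. The condition is then $\sigma^2+\beta^\top\Sigma\beta\le V$, and the target is $\Ncal(\beta,\tau\Sigma^{-1})$.

\subsection{Upper bounds for separate supports}

When $\beta$ is sparse, subtracting a pilot estimate makes $V$ close to $\sigma^2$.

\begin{theorem}\label{thm:sep}
Fix $\epsilon\in(0,1/2)$.
\begin{enumerate}[(i)]
\item If $n\ge Cd$, then $\delta(\Rcal_n,\Gcal_{(1/2-\epsilon)n};\Tsep)\le Cke^{-cn}$.
\item For all $n,p,s,k$, we have $\delta(\Rcal_n,\Gcal_{(1-\epsilon)n};\Tsep)\le C\sqrt k\,d/n$.
\end{enumerate}
Both kernels process the tasks separately.
\end{theorem}

Part (i) matches the constant in Theorem~\ref{thm:lower}, and part (ii) matches its condition on $k$. Neither part restricts the size of the coefficients. The union of the supports may be much larger than $n$.

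\subsection{Upper bound for a common support}

If the tasks share a small support, then one random partition of the variables separates the relevant ones in every task at once. We use such a partition to replace the common factor $\Gamma_n$ by independent factors, which can then be removed one coordinate at a time. For $J\subset[p]$, let $Y_J$ denote the submatrix of $Y$ with rows in $J$.

\begin{theorem}\label{thm:com}
Fix $\epsilon\in(0,1)$, let $\Lambda=\log(npk)$, and suppose that $n\ge C(s+\Lambda)\Lambda$. There is a kernel on $\Rcal_n$ with output $Z\in\RR^{p\times k}$ such that the following holds. For every $B\in\Tsep$ and every $J\subset[p]$ that indexes exactly $u$ non-zero rows of $B$,
\[
 \TV(Z_J,Y_J)\le\frac{Cu(u-1)\Lambda^2}{n}+\frac1{(np)^2},
\]
where $Y$ is the observation in $\Gcal_{(1-\epsilon)n}$. In particular,
\[
 \delta(\Rcal_n,\Gcal_{(1-\epsilon)n};\Tcom)\le Cs^2\Lambda^2/n .
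\]
\end{theorem}

Combining the upper and lower bounds gives the exchange rates.

\begin{corollary}\label{cor:rate}
Suppose that $s\ge4$, $p\ge n^7$ and $d+\log k=o(n)$. Then $\kappa(\Tsep)=1$ if $kd^2/n^2\to0$, and $\kappa(\Tsep)=1/2$ if $kd^2/n^2\to\infty$. If $s\log(pk)=o(\sqrt n)$, then $\kappa(\Tcom)=1$.
\end{corollary}

For example, take $p=n^7$, $s=\lfloor n^{1/3}\rfloor$ and $k=n^2$. The exchange rate is one if the tasks have a common support and one half if their supports are unrestricted.

\section{Consequences for union support recovery}\label{sec:support}

Let $S$ be the set of non-zero rows of $B$. We call a selector $\hat S(Y)$ \emph{row-wise} if its decision about $i$ depends only on the $i$-th row of $Y$. Penalized least squares is row-wise for every penalty that is a sum over rows. This includes the three procedures of \citet{KLW}, and their union of the Lasso and the group Lasso is row-wise as well.

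\begin{corollary}\label{cor:support}
Assume the conditions of Theorem~\ref{thm:com}, and let $Z$ and $Y$ be as there.
\begin{enumerate}[(i)]
\item For every row-wise selector and every $B\in\Tsep$,
\[
 \big|\,\EE|\hat S(Z)\triangle S|-\EE|\hat S(Y)\triangle S|\,\big|\le1/n .
\]
\item Give $B$ any prior with independent rows, and let $\mathrm{Ham}(\cdot)$ be the Bayes risk of an experiment for the loss $|\hat S\triangle S|$. Then
\[
 \mathrm{Ham}(\Gcal_{(1+\epsilon)n})-\frac1n\le\mathrm{Ham}(\Rcal_n)\le\mathrm{Ham}(\Gcal_{(1-\epsilon)n})+\frac1n+p\,\PP[B\notin\Tsep].
\]
\end{enumerate}
\end{corollary}

\citet{KLW} obtain their sufficient conditions by summing error probabilities over rows. By (i), every guarantee of that kind holds for the same selector applied to $Z$, with $(1-\epsilon)n$ in place of $n$. Part (ii) transfers Bayes lower bounds too, whatever the pattern of sharing within a row. The loss in Theorem~\ref{thm:lower} comes from dependence between rows, which does not affect these risks.

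\section{Discussion}\label{sec:disc}

Our results say how far the Normal means model can stand in for multi-task regression with Gaussian design. For union support recovery, it gives the correct sample size to first order. Every guarantee for a bounded loss transfers with $2+\epsilon$ times as many observations. With many tasks and unrestricted supports, no factor below two works for all losses. Lower bounds need not transfer at any constant factor.

Several questions remain open. We have not found the limit of the deficiency when $kd^2/n^2$ tends to a positive constant. If $kd^2/n^2\to\infty$ and $s\log(pk)$ is of order $\sqrt n$ or larger, we know only that $1/2\le\kappa(\Tcom)\le1$. The exponent in $p\ge n^7$ has not been optimized. Some condition on the dimension is necessary, since least squares attains rate one when $p+\log k=o(n)$. Finally, the identity \eqref{eq:cf} relies on Gaussian designs and noise, and our multi-task results require independent designs across tasks.

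\section{Proofs}\label{sec:proofs}

By rescaling we take $\sigma=1$, except in \S\ref{sec:pf-one}. When a single task is under discussion, we drop the index $j$ and write $x_1,\ldots,x_p$ for the columns of its design. Hermite polynomials are normalized as in the appendix.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

The deficiency is non-decreasing in $N$, because a kernel can add noise. It is non-decreasing in $k$, because a kernel can simulate extra tasks with zero coefficients. We may therefore take $N=(\frac12+\epsilon)n$ and replace $k$ by $\min(k,n^2)$. Since $d\to\infty$, we still have $kd^2/n^2\to\infty$. Put
\[
 r=\lfloor s/2\rfloor,\qquad h^2=c_0\log p,\qquad b=h/\sqrt n,\qquad t=rb^2,\qquad\Delta=\sqrt{t/n}.
\]
Finitely many terms of the form $e^{Ch^2}/\sqrt p$ occur below, each with an absolute constant $C$. As $p\ge n^7$, we can fix $c_0>0$ so that all of them are at most $n^{-3}$. For large $n$ we have $n^{-1}\le b^2\le t$, and
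\begin{equation}\label{eq:scales}
 t\to0,\quad kt^2\to\infty,\quad\Delta=o(t),\quad\frac1{r\sqrt k}=o(b^2),\quad\frac1{\sqrt{kr}}=o(b\sqrt t).
\end{equation}

\paragraph{Step 1: a prior and a test.}
The tasks are drawn independently. In each task, draw a uniform label $\zeta\in\{-1,1\}$ and an independent uniform tuple $I_1,\ldots,I_{2r}$ of distinct elements of $[p]$. Let $v_\zeta=1+2t+\zeta\Delta$ and
\[
 \beta_{I_l}=bv_\zeta\quad(l\le r),\qquad\beta_{I_l}=a_\zeta\quad(r<l\le2r).
\]
All other entries are zero, and $a_\zeta>0$ is determined by $1+|\beta|^2=v_\zeta$. Thus $ra_\zeta^2=2t+\zeta\Delta-tv_\zeta^2=(1+o(1))t$, and all entries of $\beta$ lie in $[0,2b]$ for large $n$.

Let $\psi(x)=\max(-M,\min(x,M))$ and $c_M=\PP[|\Ncal(0,1)|\le M]$. Fix $M$ large and $\gamma\in(0,1)$ small so that
\begin{equation}\label{eq:gap}
 (1-\gamma)^2c_M^2(1+2\epsilon)>1+2\gamma .
\end{equation}
For a matrix $Y\in\RR^{p\times k}$, let $f_j(i)=\psi\big(\sqrt N(Y_{ij}-b(1+2t))\big)$ and define
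\begin{align*}
 T_1&=\frac1{kr}\sum_j\zeta_j\sum_{l\le r}f_j(I_{jl}),\\
 T_2&=\frac1{kr(r-1)}\sum_j\sum_{\substack{l,l'\le r\\ l\ne l'}}f_j(I_{jl})f_j(I_{jl'}),\\
 T_3&=\frac1k\sum_jf_j(I_{j1})^2 .
\end{align*}
Put $\mu=\sqrt Nb\Delta=b\sqrt{t(\frac12+\epsilon)}$, and consider the event
\[
 \mathcal A=\{T_1\ge(1-\gamma)c_M\mu,\quad T_2\le\gamma b^2,\quad T_3\le1+\gamma\}.
\]

Suppose first that $Y$ comes from $\Gcal_N$. Given the labels and positions, the variables $f_j(I_{jl})$, $l\le r$, are independent and bounded. They have mean $\zeta_j(c_M+o(1))\mu$ and second moment at most $1+\mu^2$. By \eqref{eq:scales},
\[
 \operatorname{Var}T_1\le\frac C{kr}=o(\mu^2),\qquad\EE T_2\le\mu^2=o(b^2),\qquad\operatorname{Var}T_2\le\frac C{kr^2}+\frac{C\mu^2}{kr}=o(b^4).
\]
Also $\operatorname{Var}T_3\le C/k$. Hence $\PP[\mathcal A]\to1$.

From now on, $Y$ is the output of an arbitrary sequence of kernels applied to $\Rcal_n$. We show that $\PP[\mathcal A]\to0$. This proves the theorem, since the two probabilities differ by at most $\sup_B\TV(KP_B,Q_B)$.

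\paragraph{Step 2: the posterior of a few positions.}
Consider one task, and let $1\le u\le\min(4,r)$. Given the label, the positions and $y$, the columns $x_{I_1},\ldots,x_{I_u}$ are jointly Gaussian. Each has mean $by$ and covariance $(1-\rho)I$, and their cross-covariances are $-\rho I$, where $\rho=b^2v_\zeta$. Their density with respect to the standard Gaussian measure is
\begin{align*}
 L_u(z_1,\ldots,z_u)={}&(1-u\rho)^{-n/2}\exp\Big(-\frac{\rho\,|\sum_l(z_l-by)|^2}{2(1-u\rho)}\Big)\prod_le^{by^\top z_l-b^2|y|^2/2}.
\end{align*}
In particular,
\begin{equation}\label{eq:Lbound}
 L_u(z_1,\ldots,z_u)\le e^{Ch^2}\exp\Big(by^\top\sum_lz_l\Big).
\end{equation}

Let $P_0$ be the law under which $(\zeta,y)$ has its true distribution and $X$ is an independent standard Gaussian matrix. Lemma~\ref{lem:hide} shows that the true law of $(\zeta,y,X)$ is within
\[
 \eta=Cse^{4h^2}/\sqrt p=o(n^{-2})
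\]
of $P_0$. Next, condition on $\zeta,I_1,\ldots,I_u$. Apply the same lemma to the other $p-u$ columns and the response $y-bv_\zeta\sum_{l\le u}x_{I_l}$, which are jointly independent of $x_{I_1},\ldots,x_{I_u}$. It shows that the law of $(\zeta,y,X,I_1,\ldots,I_u)$ is within $\eta$ of the law with density
\[
 \frac{L_u(x_{i_1},\ldots,x_{i_u})}{p(p-1)\cdots(p-u+1)}
\]
with respect to $P_0$ times counting measure on tuples of distinct indices.

Let $\pi_u$ be the posterior mass function of $(I_1,\ldots,I_u)$ given $(\zeta,y,X)$. The two approximations and the triangle inequality give
\begin{equation}\label{eq:post}
 \EE_0\sum_{i\in[p]^u}\big|\pi_u(i)-p^{-u}L_u(x_{i_1},\ldots,x_{i_u})\big|\le4\eta+e^{Ch^2}/p=o(n^{-2}).
\end{equation}
The term $e^{Ch^2}/p$ accounts for the change of normalization and for the $O(p^{u-1})$ tuples with a repeated index. For those tuples we used \eqref{eq:Lbound} and the bound $\EE_0e^{Cb^2|y|^2}\le e^{C'h^2}$.

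\paragraph{Step 3: posterior moments.}
The kernel chooses $f_j$ after seeing the data, so we need bounds that hold for all bounded functions on $[p]$ simultaneously. Write $L=L_1$, $\tilde x_i=(x_i-by)/\sqrt{1-\rho}$ and $\bar\rho=\rho/(1-\rho)=(1+o(1))b^2$. For $f:[p]\to\RR$ and a multi-index $\alpha$, let
\[
 \hat f(\alpha)=\frac1p\sum_if(i)L(x_i)H_\alpha(\tilde x_i).
\]
For $\lambda\in\{\bar\rho,9\bar\rho\}$, define
\[
 \Psi_i=\big(\lambda^{|\alpha|/2}H_\alpha(\tilde x_i)\big)_{|\alpha|\ge1}\in\ell^2,\qquad D_\lambda=\frac1p\sum_iL(x_i)\,\Psi_i\otimes\Psi_i .
\]
Under $P_0$ and given $(\zeta,y)$, the operator $D_\lambda$ is an average of $p$ i.i.d.\ terms. Weighting by $L$ makes $\tilde x_i$ standard Gaussian, so their mean is $\bar D_\lambda=\operatorname{diag}(\lambda^{|\alpha|})_{|\alpha|\ge1}$, which has norm $\lambda$. Mehler's formula gives $|\Psi_i|^2\le(1-\lambda^2)^{-n/2}e^{\lambda|\tilde x_i|^2}$. Since $n\lambda\le Ch^2$ and $\lambda\to0$, the bound \eqref{eq:Lbound} and the Cauchy--Schwarz inequality yield
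\begin{equation}\label{eq:op}
 \EE_0\|D_\lambda-\bar D_\lambda\|_{\rm HS}\le p^{-1/2}\big(\EE_0L(x_1)^2|\Psi_1|^4\big)^{1/2}\le e^{Ch^2}/\sqrt p .
\end{equation}

Let $\mathsf e=\mathsf e(\zeta,y,X)$ be the sum of the random variables whose expectations are bounded in \eqref{eq:post} and \eqref{eq:op}, over the stated values of $u$ and $\lambda$. Then $\EE_0\mathsf e=o(n^{-2})$. By Cauchy--Schwarz, every $f$ satisfies
\begin{equation}\label{eq:bessel}
 \sum_{|\alpha|\ge1}\lambda^{|\alpha|}\hat f(\alpha)^2=\Big|\frac1p\sum_if(i)L(x_i)\Psi_i\Big|^2\le(\lambda+\mathsf e)\,\frac1p\sum_if(i)^2L(x_i).
\end{equation}

Let $W_1,\ldots,W_4$ be jointly Gaussian vectors in $\RR^n$, each standard, with cross-covariances $-I/3$. Under the law with density $L_u$, the standardized columns have cross-covariances $-\bar\rho I$. They can therefore be written as $\sqrt{3\bar\rho}\,W_l+\sqrt{1-3\bar\rho}\,G_l$, with independent standard Gaussian $G_l$. Conditioning on the $W_l$ gives the pointwise identity
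\[
 L_u(x_{i_1},\ldots,x_{i_u})=\EE_W\prod_{l\le u}L(x_{i_l})\,\mathcal M_{\sqrt{3\bar\rho}}(\tilde x_{i_l},W_l),
\]
where $\mathcal M$ is the Mehler kernel. Write $\post\cdot$ for the posterior expectation given $(\zeta,y,X)$, and put $F_f=\sum_\alpha(3\bar\rho)^{|\alpha|/2}\hat f(\alpha)H_\alpha$. Summing the identity over the indices shows that
\begin{equation}\label{eq:rep}
 \Big|\Big\langle\prod_{l\le u}f^{(l)}(I_l)\Big\rangle-\EE_W\prod_{l\le u}F_{f^{(l)}}(W_l)\Big|\le\mathsf e\prod_{l\le u}\|f^{(l)}\|_\infty
\end{equation}
for any functions $f^{(1)},\ldots,f^{(u)}$.

Now suppose that $\mathsf e\le1$ and $|f|\le M$. Put $m=\post{f(I_1)}$, $q=\post{f(I_1)^2}$ and $g=f-m$. Then $|\hat g(0)|\le C\mathsf e$ and $p^{-1}\sum_ig(i)^2L(x_i)\le q+C\mathsf e$. Also $\EE F_g(W_1)F_g(W_2)=\sum_\alpha(-\bar\rho)^{|\alpha|}\hat g(\alpha)^2$. The positions $I_1,\ldots,I_r$ are exchangeable under the posterior, so \eqref{eq:bessel} and \eqref{eq:rep} give
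\begin{equation}\label{eq:cov}
 \big|\post{f(I_1)f(I_2)}-m^2\big|=\big|\post{g(I_1)g(I_2)}\big|\le\bar\rho q+C\mathsf e .
\end{equation}
Hypercontractivity and \eqref{eq:bessel} give
\[
 \|F_g\|_4^2\le\sum_\alpha(9\bar\rho)^{|\alpha|}\hat g(\alpha)^2\le C(\bar\rho+\mathsf e),\qquad\|F_{g^2}\|_2\le C .
\]
By \eqref{eq:rep} and H\"older's inequality, for $r\ge3$ and $r\ge4$ respectively,
\[
 \big|\post{g(I_1)^2g(I_2)g(I_3)}\big|\le C(\bar\rho+\mathsf e),\qquad\big|\post{g(I_1)g(I_2)g(I_3)g(I_4)}\big|\le C(\bar\rho^2+\mathsf e).
\]
Let $R=\sum_{l\le r}g(I_l)$. In the expansion of $R^4$, only $O(r^2)$ terms have fewer than three distinct indices. Since $r\bar\rho\to0$, we obtain
\begin{equation}\label{eq:R}
 \post{R^2}\le C(r+r^2\mathsf e),\qquad\post{R^4}\le C(r^2+r^4\mathsf e).
\end{equation}
Finally, $\sum_{l\ne l'}f(I_l)f(I_{l'})=(R+rm)^2-\sum_lf(I_l)^2$, where $l,l'\le r$. Its posterior variance therefore satisfies
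\begin{equation}\label{eq:var}
 \operatorname{Var}\Big(\sum_{l\ne l'}f(I_l)f(I_{l'})\,\Big|\,\zeta,y,X\Big)\le C(r^2+r^3m^2+r^4\mathsf e).
\end{equation}

\paragraph{Step 4: summing over tasks.}
The joint law of the labels, the data and $Y$ is within $k\eta=o(1)$ of the law obtained by applying the kernel under $P_0^{\otimes k}$. Statements in probability about these variables can thus be checked under either law. In particular, Markov's inequality gives $\sum_j\mathsf e_j\le k/n^2\le1$ with probability tending to one.

Condition on all labels, all data and $Y$. The functions $f_j$ are then fixed. Since $Y$ depends on $B$ only through the data, the position tuples are independent and have the posterior laws studied above. Define $m_j,q_j$ as in Step 3, and let $\bar m=(k^{-1}\sum_jm_j^2)^{1/2}$ and $\bar q=k^{-1}\sum_jq_j$. On the event just described, \eqref{eq:R}, \eqref{eq:var} and $r\le n$ bound the conditional variances of $T_1,T_2,T_3$ by
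\[
 \frac C{kr},\qquad\frac C{kr^2}+\frac{C\bar m^2}{kr},\qquad\frac Ck,
\]
respectively. Chebyshev's inequality, \eqref{eq:scales} and \eqref{eq:cov} now give
\begin{equation}\label{eq:three}
\begin{aligned}
 T_1&=\frac1k\sum_j\zeta_jm_j+o_P(b\sqrt t),\\
 T_2&\ge\bar m^2-\bar\rho\,\bar q-o_P(1)(b^2+b\bar m),\\
 T_3&=\bar q+o_P(1).
\end{aligned}
\end{equation}

\paragraph{Step 5: the labels are hard to predict.}
We first remove the dependence of $m_j$ on the label. Let $L^\circ$ be defined like $L$, with $b^2(1+2t)$ in place of $\rho$. The two Gaussian laws have the same mean, and their coordinate variances differ by $b^2\Delta$. Pinsker's inequality gives
\[
 \EE_0|L(x_1)-L^\circ(x_1)|\le C\sqrt n\,b^2\Delta=Cb^2\sqrt t=o(b^2).
\]
Let $m_j^\circ=\psi\big(p^{-1}\sum_if_j(i)L^\circ(x_i)\big)$, computed in task $j$. It is a function of the data and $Y$ only, and
\[
 |m_j-m_j^\circ|\le M\mathsf e_j+\frac Mp\sum_i|L(x_i)-L^\circ(x_i)| .
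\]
Since $m_j$ and $m_j^\circ$ lie in $[-M,M]$, it follows that
\begin{equation}\label{eq:mcirc}
 \frac1k\sum_j|m_j-m_j^\circ|=o_P(b^2),\qquad\frac1k\sum_j(m_j^\circ)^2\le\bar m^2+o_P(b^2).
\end{equation}

Let $\varphi_\pm$ be the densities of $\Ncal(0,v_{\pm1}I_n)$. Under $P_0^{\otimes k}$, given the data and $Y$, the labels are independent with means $w_j=\frac{\varphi_+-\varphi_-}{\varphi_++\varphi_-}(y_j)$. We have
\begin{align*}
 \EE_0w_j^2&=\int\frac{(\varphi_+-\varphi_-)^2}{2(\varphi_++\varphi_-)}\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le-2\log\int\sqrt{\varphi_+\varphi_-}\\
 &=-\frac n2\log\Big(1-\frac{\Delta^2}{(1+2t)^2}\Big)=(1+o(1))\frac t2 .
\end{align*}
As $w_j^2\le1$ and $kt\to\infty$, this gives $k^{-1}\sum_jw_j^2\le(1+o_P(1))t/2$. By the Cauchy--Schwarz and conditional Chebyshev inequalities,
\[
 \frac1k\sum_j\zeta_jm_j^\circ\le\Big(\frac1k\sum_j(m_j^\circ)^2\Big)^{1/2}\Big\{\Big(\frac1k\sum_jw_j^2\Big)^{1/2}+O_P(k^{-1/2})\Big\}.
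\]
Combining this with \eqref{eq:three}, \eqref{eq:mcirc} and $b^2\le b\sqrt t$, we get
\begin{equation}\label{eq:T1}
 T_1\le(1+o_P(1))\,\bar m\sqrt{t/2}+o_P(b\sqrt t).
\end{equation}

On $\mathcal A$, the last two lines of \eqref{eq:three} imply $\bar m\le(\sqrt{1+2\gamma}+o_P(1))b$. Then \eqref{eq:T1} and the lower bound on $T_1$ in $\mathcal A$ imply
\[
 (1-\gamma)c_M\sqrt{1+2\epsilon}\le\sqrt{1+2\gamma}+o_P(1).
\]
By \eqref{eq:gap}, this has probability tending to zero. Hence $\PP[\mathcal A]\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:reverse}}

By monotonicity, we may take $N=C_0n$ for a constant $C_0$ and replace $k$ by $\min(k,n)$. Compare $B=0$ with the prior under which the columns are independent, each having $s$ entries equal to $b=\sqrt{\log p/(2N)}$ on a uniformly random support.

In $\Gcal_N$, the second moment of the likelihood ratio is $(\EE p^{O/2})^k$, where $O$ is the size of the intersection of two independent supports. By \eqref{eq:overlap}, it is at most $\exp(ks^2p^{-1/2})\to1$. So the total variation distance between the two hypotheses tends to zero.

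In $\Rcal_n$, the statistic $\sum_j|y_j|^2$ has law $\chi^2_{nk}$ under one hypothesis and $(1+sb^2)\chi^2_{nk}$ under the other. Since $sb^2\sqrt{nk}\to\infty$, the distance tends to one. A kernel cannot increase total variation, so the triangle inequality gives $2\delta(\Gcal_N,\Rcal_n;\Tsep)\ge1-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{sec:pf-one}

We first construct the matrix.

\begin{lemma}\label{lem:matrix}
Fix $\gamma\in(0,1)$. For every even $n\ge C$ there is a real $n\times n$ matrix $A$ with $\|A\|_{\rm op}\le C/n$ and $1\le n\|A\|_F^2\le2+\gamma$ such that
\[
 \big|e^{-\lambda}\det(I-\lambda A)^{-1}-1\big|\le Ce^{-cn}\qquad\text{for all complex }|\lambda|\le cn .
\]
\end{lemma}

\begin{proof}
For $a,q\in(0,1)$, let
\[
 f(w)=\frac{2w}{q(1+aw)},\qquad d\mu(\theta)=\frac{1+q\cos\theta}{2\pi}\,d\theta\quad\text{on }[0,2\pi].
\]
If $F$ is holomorphic near the closed unit disc, then $\int F(e^{\mathrm i\theta})\,d\mu=F(0)+qF'(0)/2$. Hence, for all sufficiently small complex $u$,
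\begin{equation}\label{eq:logint}
 -\int\log\big(1-uf(e^{\mathrm i\theta})\big)\,d\mu=u .
\end{equation}
The Poisson integral formula gives
\[
 \int|f(e^{\mathrm i\theta})|^2d\mu=\frac{4(1-qa)}{q^2(1-a^2)} .
\]
As $q\uparrow1$, this decreases to $4/(1+a)$. Choose first $a$ and then $q$ close to one, so that the value lies in $(2,2+\gamma)$.

We discretize $\mu$ with equal weights, using the exponential accuracy of the trapezoidal rule for periodic analytic functions \citep{TW}. Let $\theta(x)$ be the inverse of $\theta\mapsto\theta+q\sin\theta$, and put $z(x)=f(e^{\mathrm i\theta(x)})$. If $x$ is uniform on $[0,2\pi]$, then $\theta(x)$ has law $\mu$. Since $q<1$, the function $z$ is real analytic and $2\pi$-periodic. It therefore extends to a holomorphic function with $|z|\le C$ on a strip $|\operatorname{Im}x|\le c_1$.

Set $z_l=z((2l-1)\pi/n)$ for $l\in[n]$, so that $z_{n+1-l}=\bar z_l$. Let $A$ be block diagonal with blocks
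\[
 \frac1n\begin{pmatrix}\operatorname{Re}z_l&-\operatorname{Im}z_l\\ \operatorname{Im}z_l&\operatorname{Re}z_l\end{pmatrix},\qquad l\le n/2 .
\]
This is a normal matrix with eigenvalues $z_l/n$, $l\in[n]$. Thus $\|A\|_{\rm op}\le C/n$, and $n\|A\|_F^2=n^{-1}\sum_l|z_l|^2$ converges to $\int|f|^2d\mu$.

For $|u|\le c$, the function $-\log(1-uz(x))$ is holomorphic and bounded by one on the strip. Its $m$-th Fourier coefficient is therefore at most $e^{-c_1|m|}$ in modulus. Averaging over the $n$ equally spaced points removes every frequency that is not a multiple of $n$. By \eqref{eq:logint},
\[
 -\frac1n\sum_l\log(1-uz_l)=u+O(e^{-c_1n}).
\]
Take $u=\lambda/n$, multiply by $n$ and exponentiate.
\end{proof}

The next lemma is the rigorous form of \eqref{eq:cf}.

\begin{lemma}\label{lem:bilinear}
Fix $\gamma\in(0,1)$. Either let $A$ be as in Lemma~\ref{lem:matrix} and $U=1$, or let $A=I/n$ and $U=\Gamma_n$. Suppose that $\sigma^2+|\beta|^2\le V$ and $(1+\gamma)V\|A\|_F^2\le\tau\le6V/n$. Then \eqref{eq:Z} satisfies
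\[
 \TV\big(Z,\ U\beta+\sqrt\tau\,G\big)\le Ce^{-cn},
\]
where $G\sim\Ncal(0,I_p)$ is independent of $U$.
\end{lemma}

\begin{proof}
Rescale so that $V=1$, and let $v=\sigma^2+|\beta|^2$. The case $v=0$ is trivial. Otherwise write $y=\sqrt v\,w$ with $w\sim\Ncal(0,I_n)$. Given $y$, the rows of $X$ are independent, and the $l$-th row has law $\Ncal(y_l\beta/v,\,I-\beta\beta^\top/v)$.

Let $E=\{|Aw|^2\le(1+\gamma/2)\|A\|_F^2\}$. The map $w\mapsto|Aw|$ is $C/n$-Lipschitz, its mean is at most $\|A\|_F$, and $\|A\|_F\ge n^{-1/2}$. Gaussian concentration gives $\PP[E^c]\le e^{-c_1n}$. On $E$ we have $|Ay|^2\le\tau$, and so
\[
 Z\mid y\ \sim\ \Ncal\big((w^\top Aw)\beta,\ \tau I-|Aw|^2\beta\beta^\top\big).
\]
This proves the lemma if $\beta=0$. Otherwise, on $E$, the part of $Z$ orthogonal to $\beta$ has the required law and is independent of the part along $\beta$. Let $f$ be the sub-probability density of $Z^\top\beta/|\beta|$ on $E$, and let $f_0$ be the density of $U|\beta|+\sqrt\tau G_1$. The total variation distance is at most $\int(f_0-f)_+$.

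With $\lambda=\mathrm i\omega|\beta|$, the Fourier transforms are
\[
 \hat f(\omega)=e^{-\tau\omega^2/2}\,\EE\big[1_E\,e^{\lambda w^\top Aw-\lambda^2|Aw|^2/2}\big],\qquad\hat f_0(\omega)=e^{-\tau\omega^2/2}\,\EE e^{\lambda U}.
\]
Both are at most $e^{-\gamma\omega^2/(4n)}$ in modulus. For small real $\lambda$,
\[
 \EE e^{\lambda w^\top Aw-\lambda^2|Aw|^2/2}=(2\pi)^{-n/2}\int e^{-|(I-\lambda A)x|^2/2}dx=\det(I-\lambda A)^{-1}.
\]
The first and last expressions are holomorphic on $|\lambda|\,\|A\|_{\rm op}<1/4$, so they agree there. For $|\omega|\le c_2n$ with $c_2$ small, the last expression equals $\EE e^{\lambda U}+O(e^{-cn})$. This is Lemma~\ref{lem:matrix} in the first case, and it is exact in the second. In the same range, the indicator $1_E$ changes the expectation by at most
\[
 \PP[E^c]^{1/2}\big(\EE e^{\omega^2|Aw|^2}\big)^{1/2}\le\exp\big(-c_1n/2+\omega^2\|A\|_F^2\big)\le e^{-c_1n/4},
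\]
after decreasing $c_2$ if necessary. For $|\omega|>c_2n$ we use the bound on the moduli. Plancherel's theorem now gives $\|f-f_0\|_2\le Ce^{-cn}$. Finally, $f_0$ has mass at most $Ce^{-cn}$ outside $[-3,3]$, so
\[
 \int(f_0-f)_+\le\sqrt6\,\|f-f_0\|_2+Ce^{-cn}\le Ce^{-cn}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:one} is the first case of the lemma with $\gamma=\epsilon/4$, since $(1+\gamma)(2+\gamma)\le2+\epsilon$. Bounded values of $n$ are covered by enlarging $C$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}

Fix a small $\gamma>0$ depending on $\epsilon$. In both parts we may assume $n\ge Cd$, since (ii) is trivial otherwise. In each task, compute the estimator $\hat\beta$ of Lemma~\ref{lem:pilot} from the first $\lceil\gamma n\rceil$ observations. Its squared error $t=|\hat\beta-\beta|^2$ satisfies
\[
 \PP[t>\gamma]\le2e^{-cn},\qquad\EE\min(t^2,1)\le Cd^2/n^2 .
\]
Keep an even number $n'\ge(1-2\gamma)n$ of the remaining observations. Given $\hat\beta$, their residuals $y-X\hat\beta$ follow a regression with coefficient vector $\beta-\hat\beta$. We apply \eqref{eq:Z} to this regression with $V=1+\gamma$ and add $\hat\beta$ to the result. At the end we add independent Gaussian noise to bring the variance up to the target value.

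\emph{Part (i).} Use Theorem~\ref{thm:one} with $\gamma$ in place of $\epsilon$. The result is within $Ce^{-cn}$ of $\Ncal(\beta,\tau I)$, where $\tau=(2+\gamma)(1+\gamma)/n'$. For small $\gamma$ we have $\tau\le1/((\frac12-\epsilon)n)$. The errors of the $k$ tasks add.

\emph{Part (ii).} Use $A=I/n'$ and $\tau=(1+\gamma)^2/n'$, which is at most $1/((1-\epsilon)n)$ for small $\gamma$. Condition on $\hat\beta$ with $t\le\gamma$. By Lemma~\ref{lem:bilinear}, the result is within $Ce^{-cn}$ of
\[
 \beta+(U-1)(\beta-\hat\beta)+\sqrt\tau\,G,
\]
where $U$ has the law of $\Gamma_{n'}$ conditioned on $\Gamma_{n'}\le2$. The variable $\sqrt{n'}(U-1)$ is sub-Gaussian with an absolute constant, and its mean is $O(e^{-cn})$.

Let $\mu=\sqrt{t/\tau}\,(U-1)$, and let $\mu'$ be an independent copy. The $\chi^2$ divergence of the displayed law from $\Ncal(\beta,\tau I)$ is
\[
 \EE e^{\mu\mu'}-1\le(\EE\mu)^2+\big(\EE\mu^2e^{\mu^2/2}\big)^2\le Ce^{-cn}+Ct^2 .
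\]
Here we used $e^x\le1+x+x^2e^{|x|}$, $|\mu\mu'|\le(\mu^2+\mu'^2)/2$ and the smallness of $\gamma$.

The squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is convex and is bounded by both $\chi^2$ and $2\TV$. Averaging over $\hat\beta$ therefore gives $H^2\le Cd^2/n^2$ for one task. Since $H^2$ is subadditive over products and $\TV\le H$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:com}}

We begin with a scalar kernel that removes a Gamma factor from a mean. As in \citet{LBP}, we write down a signed kernel and then truncate it.

\begin{lemma}\label{lem:scalar}
Fix $\rho\in(0,1)$. For every $\nu\ge1$ there is a Markov kernel on $\RR$ that maps the law of $\Gamma_\nu\theta+G$ to within $Ce^{-c\sqrt\nu}$ of $\Ncal(\rho\theta,1)$ in total variation, for all $\theta$ with $\theta^2\le c\sqrt\nu$. Here $G\sim\Ncal(0,1)$ is independent of $\Gamma_\nu$.
\end{lemma}

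\begin{proof}
We may assume that $\nu$ is large. Define
\[
 W(u)=\frac{\Gamma(\nu)e^\nu\nu^{1-\nu}}{2\pi}\,e^{\mathrm i\nu u}(1+\mathrm iu)^{-\nu},\qquad u\in\RR .
\]
Stirling's formula gives $|W(u)|\le C\sqrt\nu(1+u^2)^{-\nu/2}$. Laplace's formula $1/\Gamma(a)=(2\pi\mathrm i)^{-1}\int_{\nu-\mathrm i\infty}^{\nu+\mathrm i\infty}e^zz^{-a}dz$ gives, for integers $r\ge0$,
\[
 \int(1+\mathrm iu)^{-r}W(u)\,du=\frac{\nu^r\Gamma(\nu)}{\Gamma(\nu+r)}=\frac1{\EE\Gamma_\nu^r}\le1 .
\]
Consider the real function
\[
 K(x,z)=\phi(z)\sum_{r\ge0}\frac{\rho^r}{\EE\Gamma_\nu^r}H_r(x)H_r(z)=\phi(z)\int\mathcal M_{\rho/(1+\mathrm iu)}(x,z)\,W(u)\,du .
\]
By Cram\'er's inequality, $|K(x,z)|\le Ce^{(x^2-z^2)/4}$, and termwise integration gives $\int K(x,z)\,dz=1$.

Let $R=c_1\nu^{1/4}$. We claim that $K(x,z)\ge0$ for $|x|,|z|\le R$ if $c_1$ is small. By \eqref{eq:mehler}, the derivative of $\log\mathcal M_a(x,z)$ in $a$ is at most $CR^2$ in modulus on $|a|\le\rho$. Also $|\rho/(1+\mathrm iu)-\rho|\le\min(|u|,1)$. Hence
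\[
 \Big|\frac{K(x,z)}{\phi(z)\mathcal M_\rho(x,z)}-1\Big|\le\int\big(e^{CR^2\min(|u|,1)}-1\big)|W(u)|\,du .
\]
Substitute $u=w/\sqrt\nu$ and put $m=\min(|w|,\sqrt\nu)$. For $\nu\ge4$ we have $(1+w^2/\nu)^{-\nu/2}\le e^{-m^2/8}(1+w^2/4)^{-1}$. The integral is therefore at most $C\sup_{m\ge0}(e^{Cc_1^2m}-1)e^{-m^2/8}$, which is less than one for small $c_1$. This proves the claim.

For $|x|\le R/2$, let $K^+(x,\cdot)$ be the restriction of $K(x,\cdot)$ to $[-R,R]$, normalized to have mass one. For other $x$, let $K^+(x,\cdot)=\phi$. The $L^1$ distance between $K^+(x,\cdot)$ and $K(x,\cdot)$ is at most $Ce^{-3R^2/16}$ in the first case and $Ce^{x^2/4}$ in the second.

Let $|\theta|\le R/20$ and $f(x)=\EE[\phi(x-\Gamma_\nu\theta);\,\Gamma_\nu\le2]$. This is the input density, apart from mass $e^{-c\nu}$. For $|x|>R/2$ we have $f(x)\le\phi(4x/5)$, so $\int_{|x|>R/2}f(x)e^{x^2/4}dx\le Ce^{-cR^2}$. The images of $f$ under $K^+$ and $K$ thus differ by at most $Ce^{-cR^2}$ in $L^1$.

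It remains to compute the image under $K$. Since $\int H_r(x)\phi(x-a)\,dx=a^r/\sqrt{r!}$,
\[
 \int f(x)K(x,z)\,dx=\phi(z)\sum_{r\ge0}(1-\varepsilon_r)\frac{(\rho\theta)^r}{\sqrt{r!}}H_r(z),\qquad\varepsilon_r=\frac{\EE[\Gamma_\nu^r;\,\Gamma_\nu>2]}{\EE\Gamma_\nu^r}.
\]
The number $\varepsilon_r$ is the probability that a Gamma variable with shape $\nu+r$ and scale one exceeds $2\nu$. Chernoff's bound gives $\varepsilon_r\le2^r(2/e)^\nu$. With every $\varepsilon_r$ replaced by zero, the series would equal $\phi(z-\rho\theta)$. By orthonormality, the $L^1$ difference is at most
\[
 \Big(\sum_r\varepsilon_r^2\frac{\theta^{2r}}{r!}\Big)^{1/2}\le(2/e)^\nu e^{2\theta^2}\le Ce^{-c\nu}.
\]
So $K^+$ is the required kernel.
\end{proof}

We now prove the theorem. Fix a small $\gamma>0$ depending on $\epsilon$, and then a large constant $C_1$. Let $n'=n-\lceil\gamma n\rceil$, $q=\lfloor n'/(C_1\Lambda^2)\rfloor$ and $\nu=n'/q$. The assumption on $n$ ensures that $q\ge1$, and so $C_1\Lambda^2\le\nu\le2C_1\Lambda^2$. Assign each variable $i$ an independent uniform class $\chi(i)\in[q]$, and use the same assignment in every task. The kernel has four steps.

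\emph{Step 1.} Apply Theorem~\ref{thm:sep}(i) to the first $\lceil\gamma n\rceil$ observations of each task. This produces an observation from $\Gcal_{\gamma n/4}$, up to error $Cke^{-cn}$. Let $\hat B$ keep its entries that exceed $\lambda=(32\Lambda/(\gamma n))^{1/2}$ in absolute value, and set the others to zero. Except with probability $2pke^{-4\Lambda}+Cke^{-cn}$, all noise entries are at most $\lambda$ in absolute value. We condition on a first sample for which this holds. Then $B'=B-\hat B$ vanishes wherever $B$ does, and its entries are at most $2\lambda$ in absolute value. Its columns $\beta'_j$ satisfy $|\beta'_j|^2\le4s\lambda^2\le\gamma$.

\emph{Step 2.} In each task, apply \eqref{eq:Z} to the residuals of the other $n'$ observations, with $A=I/n'$ and $\tau=(1+\gamma)^2/n'$. By Lemma~\ref{lem:bilinear}, the result is within $Ce^{-cn}$ of $\Gamma_{n'}\beta'_j+\sqrt\tau G$.

\emph{Step 3.} Independently in each task, draw $(D_1,\ldots,D_q)\sim\operatorname{Dirichlet}(\nu,\ldots,\nu)$ and multiply coordinate $i$ by $qD_{\chi(i)}$. The sum of independent Gamma variables with a common scale is independent of their proportions, which are Dirichlet. Since $q\nu=n'$, the products $U_a=qD_a\Gamma_{n'}$, $a\in[q]$, are therefore independent copies of $\Gamma_\nu$.

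Gamma tail bounds show that all multipliers $qD_a=U_a/\Gamma_{n'}$ are at most $1+\gamma$, except with probability $Cqe^{-c\nu}$. The multipliers are known, so we can add Gaussian noise to make every noise variance equal to $\tau'=(1+\gamma)^2\tau$. Up to the stated errors, task $j$ now has coordinates
\begin{equation}\label{eq:indep}
 U_{\chi(i)}B'_{ij}+\sqrt{\tau'}\,G_i,\qquad i\in[p],
\end{equation}
where $(U,G)$ is drawn independently for each task.

\emph{Step 4.} Divide each coordinate by $\sqrt{\tau'}$ and apply Lemma~\ref{lem:scalar} with $\rho=1-\gamma$, independently for all entries. Then multiply by $\sqrt{\tau'}/\rho$ and add $\hat B_{ij}$. The lemma applies because $(B'_{ij})^2/\tau'\le128\Lambda/\gamma\le c\sqrt\nu$ when $C_1$ is large. Starting from \eqref{eq:indep}, each entry is now within $Ce^{-c\sqrt\nu}$ of $\Ncal(B_{ij},\tau'/\rho^2)$. For small $\gamma$ we have $\tau'/\rho^2\le1/((1-\epsilon)n)$, and we add noise to reach this variance.

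The probability that two of the $u$ non-zero rows in $J$ have the same class is at most $u(u-1)/(2q)\le Cu(u-1)\Lambda^2/n$. If no two do, the variables \eqref{eq:indep} with $i\in J$ and $j\in[k]$ are independent, because the zero rows do not involve $U$. The remaining errors add up to at most
\[
 2pke^{-4\Lambda}+Cke^{-cn}+Ckqe^{-c\nu}+Cpke^{-c\sqrt\nu}.
\]
This is at most $(np)^{-2}$ when $C_1$ and the constant in the assumption on $n$ are large. The last assertion of the theorem is the case $J=[p]$. \qed

\subsection{Proofs of Corollaries~\ref{cor:rate} and \ref{cor:support}}

For Corollary~\ref{cor:rate}, it remains only to check that no rate above one is possible. Compare $B=0$ with the matrix whose only non-zero entry is $B_{11}=n^{-1/2}$. Let $\Phi$ be the standard Normal distribution function. The total variation distance between the two laws tends to $2\Phi(1/2)-1$ in $\Rcal_n$ and equals $2\Phi(\sqrt\kappa/2)-1$ in $\Gcal_{\kappa n}$. For $\kappa>1$ the second value is larger, so the deficiency stays away from zero on both parameter sets.

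For Corollary~\ref{cor:support}(i), apply Theorem~\ref{thm:com} with $J=\{i\}$, so that $u(u-1)=0$, and sum over $i$. When the rows are independent under the prior, the Bayes selector in $\Gcal_{(1-\epsilon)n}$ is row-wise. Applying it to $Z$ gives the upper bound in (ii).

For the lower bound, we follow \citet{NT} and reveal all other rows of $B$ when deciding about row $i$. This cannot increase the Bayes error and does not change the prior of row $i$. Let $x_{ji}$ be the $i$-th column of $X_j$. Given the designs, a sufficient statistic for row $i$ consists of independent $\Ncal(B_{ij},|x_{ji}|^{-2})$ variables, $j\in[k]$. Except with probability $ke^{-cn}$, we have $|x_{ji}|^2\le(1+\epsilon)n$ for all $j$. In that case the statistic can be generated from row $i$ of $\Gcal_{(1+\epsilon)n}$ by adding noise. Summing over $i$ gives the lower bound, since $pke^{-cn}\le1/n$. \qed

\appendix
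\section*{Appendix A.}

We record the standard facts used above.

\paragraph{Hermite polynomials.}
Let $H_r$ be the Hermite polynomials that are orthonormal under $\Ncal(0,1)$. For a multi-index $\alpha$, put $H_\alpha(x)=\prod_lH_{\alpha_l}(x_l)$ and $|\alpha|=\sum_l\alpha_l$. Mehler's formula states that, for $x,z\in\RR^n$ and complex $|a|<1$,
\begin{equation}\label{eq:mehler}
\begin{aligned}
 \mathcal M_a(x,z)&:=\sum_\alpha a^{|\alpha|}H_\alpha(x)H_\alpha(z)\\
 &=(1-a^2)^{-n/2}\exp\Big(\frac{2a\,x^\top z-a^2(|x|^2+|z|^2)}{2(1-a^2)}\Big).
\end{aligned}
\end{equation}
For real $a$, this is the density at $x$ of $\Ncal(az,(1-a^2)I)$ with respect to $\Ncal(0,I)$. Nelson's hypercontractive inequality gives $\|\sum_\alpha c_\alpha H_\alpha\|_4^2\le\sum_\alpha3^{|\alpha|}c_\alpha^2$ under the standard Gaussian measure. See \citet{Jan} for both results. Cram\'er's inequality states that $|H_r(x)|\le1.09\,e^{x^2/4}$ for all $r$ and all real $x$ \citep[\S22.14]{AS}.

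\paragraph{Random supports.}
Let $O$ be the size of the intersection of two independent uniformly random $s'$-subsets of $[p]$, where $s'\le s$. Comparison with sampling with replacement \citep{Hoe} gives, for $\lambda\ge0$,
\begin{equation}\label{eq:overlap}
 \EE e^{\lambda O}\le(1+se^\lambda/p)^s\le\exp(s^2e^\lambda/p).
\end{equation}
The next lemma is the usual second moment calculation for sparse regression; see \citet{Ver} and \citet{RXZ}.

\begin{lemma}\label{lem:hide}
Let $\beta$ be a uniformly random permutation of a fixed vector in $[0,2b]^p$ with at most $s$ non-zero entries, where $4sb^2\le1/2$. Let $y=X\beta+\xi$. The $\chi^2$ divergence of the law of $(X,y)$ from the product of its marginals is at most $\exp(s^2e^{8nb^2}/p)-1$. The total variation distance is at most the square root of this quantity.
\end{lemma}

\begin{proof}
Assume $\beta\ne0$ and let $v=1+|\beta|^2$. Given $\beta$, the likelihood ratio of one observation $(x,y)$ is $\mathcal M_{|\beta|/\sqrt v}(x^\top\beta/|\beta|,\,y/\sqrt v)$. By \eqref{eq:mehler}, the inner product of the ratios for $\beta$ and an independent copy $\beta'$ is $\sum_{r\ge0}(\beta^\top\beta'/v)^r$. Hence
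\[
 1+\chi^2=\EE(1-\beta^\top\beta'/v)^{-n}\le\EE e^{8nb^2O},
\]
and \eqref{eq:overlap} applies.
\end{proof}

\paragraph{A pilot estimator.}
We use the iterative hard thresholding algorithm of \citet{BD}.

\begin{lemma}\label{lem:pilot}
In the model $y=X\beta+\xi$ there is an estimator $\hat\beta$ such that, for every $s$-sparse $\beta$ and every $t\in(0,1]$,
\[
 \PP[|\hat\beta-\beta|^2>t]\le2\exp(Cd-cnt),
\]
where $c$ and $C$ are absolute constants.
\end{lemma}

\begin{proof}
Let $\rho$ be the largest operator norm of a principal submatrix of $n^{-1}[X,\xi]^\top[X,\xi]-I$ of order at most $3s+1$. The Gaussian restricted isometry bound \citep[Chapter 9]{FR} states that $\PP[\rho>u]\le2\exp(Cd-cnu^2)$ for $0<u\le1$.

Start from $\beta^0=0$, and let $\beta^{l+1}$ keep the $s$ entries of $w=\beta^l+X^\top(y-X\beta^l)/n$ that are largest in absolute value. If $T$ is the union of the supports of $\beta$, $\beta^l$ and $\beta^{l+1}$, then
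\[
 |\beta^{l+1}-\beta|\le2|w_T-\beta_T|\le2\rho|\beta^l-\beta|+2\rho .
\]
When $\rho\le1/4$, we also have $|\beta|\le2|y|/\sqrt n$. After $\lceil\log_2(1+2|y|)\rceil$ steps, the error is then at most $4\rho+n^{-1/2}$. So for $t\ge4/n$, a squared error above $t$ implies $\rho>\sqrt t/8$. For $t<4/n$ the bound is trivial once $C$ is large.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abramowitz and Stegun(1964)]{AS}
M. Abramowitz and I. A. Stegun. \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\bibitem[Blumensath and Davies(2009)]{BD}
T. Blumensath and M. E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.

\bibitem[Brown and Low(1996)]{BL}
L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.}, 24, 1996.

\bibitem[Foucart and Rauhut(2013)]{FR}
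S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem[Guo et~al.(2024)]{GGWM}
Y. Guo, S. Ghosh, H. Weng and A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344, 2024.

\bibitem[Hoeffding(1963)]{Hoe}
W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem[Ingster et~al.(2010)]{ITV}
Yu. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4, 2010.

\bibitem[Janson(1997)]{Jan}
S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Javanmard and Montanari(2018)]{JM}
A. Javanmard and A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.}, 46, 2018.

\bibitem[Kolar et~al.(2010)]{KLW}
M. Kolar, J. Lafferty and L. Wasserman. Union support recovery in multi-task learning. arXiv:1008.5211, 2010.

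\bibitem[Le~Cam(1964)]{LC}
L. Le Cam. Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.}, 35, 1964.

\bibitem[Lou et~al.(2024)]{LBP}
M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

\bibitem[Lou et~al.(2025)]{LBP2}
M. Lou, G. Bresler and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.

\bibitem[Lounici et~al.(2011)]{LPVT}
K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, 39, 2011.

\bibitem[Meister(2011)]{Mei}
A. Meister. Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{Ann. Statist.}, 39, 2011.

\bibitem[Ndaoud and Tsybakov(2020)]{NT}
M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory}, 66, 2020.

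\bibitem[Negahban and Wainwright(2011)]{NW}
S. Negahban and M. J. Wainwright. Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem[Nussbaum(1996)]{Nus}
M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.}, 24, 1996.

\bibitem[Obozinski et~al.(2011)]{OWJ}
G. Obozinski, M. J. Wainwright and M. I. Jordan. Support union recovery in high-dimensional multivariate regression. \emph{Ann. Statist.}, 39, 2011.

\bibitem[Reeves et~al.(2019)]{RXZ}
G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.

\bibitem[Rei{\ss}(2008)]{Rei}
M. Rei{\ss}. Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.}, 36, 2008.

\bibitem[Trefethen and Weideman(2014)]{TW}
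L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.}, 56, 2014.

\bibitem[Verzelen(2012)]{Ver}
N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.}, 6, 2012.

\bibitem[Zhang and Zhang(2014)]{ZZ}
C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B}, 76, 2014.

\end{thebibliography}

\end{document}
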